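# Weak Resilience in Collaborative Optimization: The Exact Number of Non-Faulty Agents to Exclude

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies collaborative optimization among $n$ agents, up to $t$ of which are Byzantine faulty. Gupta and Vaidya call an algorithm *$(u,t)$-weak resilient* if, after $u$ non-faulty agents are excluded, the cost of its output to the other non-faulty agents is at most the optimal cost of all non-faulty agents. They showed that $u=0$ requires redundant cost functions, whereas $u=t$ requires only non-negative ones.

We settle the range in between for non-negative $L$-smooth convex costs whose average over any $n-t$ agents is $\mu$-strongly convex. In every dimension, $(u,t)$-weak resilience is achievable *if and only if*
$$u\ \ge\ \min\Big\{t,\ \frac{L}{\mu}\cdot\frac{t^2}{n-t}\Big\}.$$
Thus, without any redundancy, excluding one non-faulty agent compensates for about $\sqrt{n\mu/L}$ faulty agents. The proof rests on a gradient-filter whose error never exceeds the sum of the $t$ largest non-faulty gradient norms. We also give gradient-descent algorithms that attain the threshold.

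## 1 Introduction

In collaborative optimization, $n$ agents hold cost functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and seek a minimum of their sum. When up to $t$ agents are Byzantine faulty, the natural target is a minimum of the sum over the set $S$ of non-faulty agents. Gupta and Vaidya [9] proved that, for differentiable convex costs, this target can be met only under *$2t$-redundancy*, a property that forces all the costs to share a minimum point.

For costs without redundancy, they proposed excluding $u$ non-faulty agents when the output is evaluated, and showed that $u=t$ suffices. We ask whether one non-faulty agent must really be given up for every faulty one.

Far fewer may suffice. Suppose that the agents are choosing a meeting point, with $f_i(x)=\|x-a_i\|^2$ for arbitrary locations $a_i$. We show that the least achievable $u$ is $\lceil t^2/(n-t)\rceil$. Among 10,100 agents of which 100 are faulty, it is enough to exclude one.

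### 1.1 System architecture

We use the synchronous server-based architecture of [9]. A trusted server exchanges messages with the agents and produces the output. Non-faulty agents answer according to their true cost functions. Faulty agents may collude and send anything, and a missing message is read as zero. Throughout, $t\ge1$ and $n>2t$.

We write $m=n-t$ and $f_A=\sum_{i\in A}f_i$. Norms are Euclidean. The sum of the $k$ largest numbers in a family $(a_i:i\in A)$ is denoted by $\operatorname{top}_k(a_i:i\in A)$.

### 1.2 Weak resilience with fewer than $t$ exclusions

The following definition is that of [9] when $\alpha=1$. Allowing $\alpha>1$ lets us also say what happens below the threshold.

> **Definition 1 (weak resilience).** Let $0\le u\le m$ be an integer and let $\alpha\ge1$. An algorithm is *$(u,t)$-weak resilient with factor $\alpha$* if, in every execution, its output $\hat x$ satisfies
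> $$f_{\widehat S}(\hat x)\le\alpha\min_x f_S(x)$$
> for some $\widehat S\subseteq S$ with $|\widehat S|\ge|S|-u$. We omit the factor when $\alpha=1$.

**Assumption 1.** For constants $0<\mu\le L$:

- Each true cost function is non-negative, convex and differentiable, with an $L$-Lipschitz gradient.
- For each set $A$ of $m$ agents, $f_A/m$ is $\mu$-strongly convex.

These are the regularity conditions used in [8], without the common minimum point required there. The minima of the individual costs may be arbitrarily far apart. Our results depend on the ratios
$$\kappa=\frac L\mu,\qquad \theta=\frac{\kappa\,t}{n-t}.$$

### 1.3 Prior Work

For $d=1$, Su and Vaidya [14] minimize a weighted sum of the non-faulty costs in which all but $t$ weights are bounded away from zero. Gupta and Vaidya [9] achieve $(t,t)$-weak resilience in every dimension. Both guarantees give up $t$ non-faulty agents. We know of no earlier result on weak resilience with $0<u<t$ in the absence of redundancy.

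Later work keeps all the non-faulty agents and accepts an error instead. Liu, Gupta and Vaidya [11] bound the distance to the optimum under approximate redundancy. Allouah et al. [1, 2] and Gaucher, Dieuleveut and Hendrikx [7] bound the optimization error in terms of the heterogeneity of the gradients.

Under Assumption 1, bounds of the latter kind give a factor $1+O(\theta)$ for $u=0$ and small $\theta$. Such a factor does not yield weak resilience with $u<t$. Excluding $u$ agents is only guaranteed to remove a fraction $u/|S|$ of the cost, so this route needs $u$ of order $\kappa t$. We show instead that the whole error can be charged to the $t$ non-faulty agents with the highest costs. Related gradient-filters are discussed in Section 3.1.

**Outline of the paper:** Section 2 determines when weak resilience is achievable. Section 3 constructs the filter used in the proof. Section 4 presents algorithms that query only gradients, and Section 5 summarizes the results.

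## 2 The Case of Smooth Cost Functions

Fix an execution, and let $x^*$ be the minimum point of $f_S$ and $f^*=f_S(x^*)$. Define
$$M_k(x)=\operatorname{top}_k\big(f_i(x):i\in S\big),\qquad R_k(x)=\operatorname{top}_k\big(\|\nabla f_i(x)\|:i\in S\big).$$
As the costs are non-negative, the condition in Definition 1 reads $f_S(\hat x)-M_u(\hat x)\le\alpha f^*$.

We need two standard inequalities. Smoothness gives $0\le f_i(x-\nabla f_i(x)/L)\le f_i(x)-\|\nabla f_i(x)\|^2/(2L)$. By the Cauchy–Schwarz inequality, it follows that
$$R_k(x)^2\le 2Lk\,M_k(x).\tag{1}$$
Also, $f_S$ is $\mu m$-strongly convex, so
$$\|\nabla f_S(x)\|^2\ge2\mu m\,\big(f_S(x)-f^*\big).\tag{2}$$

**Lemma 1.** *Under Assumption 1, let $W(x)=f_S(x)-\theta M_t(x)$. For every $x$,*
$$2\mu m\,\big(W(x)-f^*\big)\le\|\nabla f_S(x)\|^2-R_t(x)^2.\tag{3}$$
*If $u\le t$, $\alpha\ge1$ and $\alpha(1-\theta)\ge1-u/t$, then also*
$$f_S(x)-M_u(x)\le\alpha W(x).\tag{4}$$

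*Proof.* Inequality (3) follows from (1) and (2), because $Lt=\mu m\theta$. For (4), note that $M_u\ge(u/t)M_t$ and $f_S\ge M_t\ge0$. Hence
$$\alpha W-(f_S-M_u)\ \ge\ (\alpha-1)(f_S-M_t)+\Big(\alpha(1-\theta)-1+\frac ut\Big)M_t\ \ge\ 0.\qquad\square$$

Our main result is the following.

**Theorem 1.** *Let $d\ge1$, $\alpha\ge1$ and $0\le u\le m$. Some algorithm is $(u,t)$-weak resilient with factor $\alpha$ for all cost functions satisfying Assumption 1 if and only if*
$$u\ge t\qquad\text{or}\qquad\alpha\,(1-\theta)\ge1-\frac ut.\tag{5}$$
*In particular, $(u,t)$-weak resilience is achievable if and only if $u\ge\min\{t,\ \kappa t^2/(n-t)\}$.*

*Proof.* **Sufficiency of (5):** The case $u\ge t$ is due to [9], and we recall the argument. Each agent $i$ reports a function $h_i$. The server considers the sets $A$ of $m$ agents whose reports are non-negative and whose sum $h_A$ attains a minimum. It picks the set with the smallest minimum value and outputs a minimum point $\hat x$ of $h_A$. Every set $A'\subseteq S$ of size $m$ is a candidate, so
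$$f_{A\cap S}(\hat x)\le h_A(\hat x)\le\min f_{A'}\le f^*,\qquad |A\cap S|\ge|S|-t.$$
We call this the *trimmed-sum algorithm*.

If $u<t$, then (5) implies $\theta<1$. Section 2.1 gives an algorithm for this case.

**Necessity of (5):** Suppose that $u<t$ and $\alpha(1-\theta)<1-u/t$. Choose $\theta'\in[t/m,1)$ such that $\theta'\le\theta$ and
$$\alpha(1-\theta')<1-u/t.\tag{6}$$
If $\theta<1$, take $\theta'=\theta$. Otherwise take $\theta'$ close enough to $1$. Define $\nu$ by
$$tL+(n-2t)\nu=tL/\theta'.\tag{7}$$
Then $0<\nu\le L$. Partition the agents into sets $F_1,F_2,C$ of sizes $t,t,n-2t$. Fix a unit vector $a$, and let the true costs be
$$f_i(x)=\begin{cases}\frac L2\|x-a\|^2,&i\in F_1,\\[2pt] \frac L2\|x\|^2,&i\in F_2,\\[2pt] \frac\nu2\|x\|^2,&i\in C.\end{cases}$$
Any $m$ agents include at least $t$ members of $F_1\cup F_2$. Their total curvature is therefore at least $tL/\theta'\ge\mu m$, and Assumption 1 holds.

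Consider two executions in which all agents, including the faulty ones, follow the algorithm with these costs. The server's view is the same in both, and so is its output $\hat x$.

- *Execution $E_1$: the agents in $F_1$ are faulty.* Here $f^*=0$, and every non-faulty cost is positive away from the origin. Since $u<m$, the set $\widehat S$ is non-empty. Thus $\hat x=0$.
- *Execution $E_2$: the agents in $F_2$ are faulty.* By (7), $x^*=\theta'a$ and $f^*=\frac{tL}2(1-\theta')$. The set $\widehat S$ contains at least $t-u$ members of $F_1$, so $f_{\widehat S}(0)\ge\frac L2(t-u)$.

Weak resilience in $E_2$ now requires $t-u\le\alpha t(1-\theta')$, which contradicts (6). $\square$

The necessity proof extends in two directions.

- It applies to randomized algorithms that satisfy Definition 1 only in expectation, even with an additive error that tends to zero. Execution $E_1$ then forces $\mathbb E\|\hat x\|^2\to0$, while in $E_2$ we always have $f_{\widehat S}(\hat x)\ge\frac L2(t-u)\|\hat x-a\|^2$.
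- Suppose that *each* cost is required to be $\mu$-strongly convex. Taking $\nu=\mu$ shows that weak resilience still needs $u\ge\kappa t^2/(n-2t+\kappa t)$. This is at least half the threshold of Theorem 1, and equals it when $\kappa=1$.

### 2.1 A $(u,t)$-weak resilient algorithm

**Algorithm:** The server obtains a function $h_i$ from each agent, and replaces by zero any report that is not continuously differentiable. It outputs any point $\hat x$ such that, for every set $A$ of at least $n-t$ agents,
$$\big\|\nabla h_A(\hat x)\big\|\le\operatorname{top}_t\big(\|\nabla h_i(\hat x)\|:i\in A\big).\tag{8}$$

We prove its correctness when $u<t$ and (5) holds.

*Proof.* Suppose that $\hat x$ satisfies (8). Taking $A=S$ gives $\|\nabla f_S(\hat x)\|\le R_t(\hat x)$. Then (3) gives $W(\hat x)\le f^*$, and (4) gives $f_S(\hat x)-M_u(\hat x)\le\alpha f^*$, as required.

It remains to show that such a point exists, whatever the faulty agents report. For $x\in\mathbb R^d$, let $\Gamma(x)$ be the set of vectors $g$ such that
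$$\|g-\nabla h_A(x)\|\le\operatorname{top}_t\big(\|\nabla h_i(x)\|:i\in A\big)\quad\text{whenever }|A|\ge n-t.$$
Each $\Gamma(x)$ is an intersection of closed balls. The map $\Gamma$ has a closed graph and is bounded on bounded sets. Theorem 2, proved independently in Section 3, shows that $\Gamma(x)$ is never empty. We need a point $x$ with $0\in\Gamma(x)$.

Let $X$ be the closed ball centered at $x^*$ with radius
$$\rho>\frac{R_t(x^*)}{\mu m(1-\theta)}.$$
Let $\Pi_X$ be the projection onto $X$, and let $G$ be a closed ball that contains $\Gamma(x)$ for all $x\in X$.

Kakutani's theorem [10] states that a set-valued map from a non-empty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex. Apply it on $X\times G$ to
$$(x,g)\longmapsto\{\Pi_X(x-g)\}\times\Gamma(x).$$
We obtain $g\in\Gamma(x)$ with $x=\Pi_X(x-g)$. The latter implies $\langle g,x-x^*\rangle\le0$.

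Suppose that $x$ lies on the boundary of $X$. We have $\|g-\nabla f_S(x)\|\le R_t(x)\le R_t(x^*)+tL\rho$. Strong convexity then gives
$$\langle g,x-x^*\rangle\ge\mu m\rho^2-\rho\big(R_t(x^*)+tL\rho\big)=\rho\big(\mu m(1-\theta)\rho-R_t(x^*)\big)>0,$$
a contradiction. So $x$ is interior to $X$, and $x=\Pi_X(x-g)$ forces $g=0$. $\square$

The algorithm does not use $L$, $\mu$, $u$ or $\alpha$. When $\theta<1$, a single output therefore meets all the achievable guarantees at once.

Condition (8) is also unchanged when constants are added to the costs, so the guarantee holds for the normalized costs $f_i-\inf f_i$ as well. Under $2t$-redundancy these have $f^*=0$, and then $(1-\theta)f_S(\hat x)\le W(\hat x)\le0$. Hence, for $\theta<1$, the same algorithm finds the exact optimum whenever redundancy is present.

### 2.2 Comparison with the trimmed-sum algorithm

The trimmed-sum algorithm does not attain the threshold, even if all reports satisfy Assumption 1. Let $d=1$ and $\theta<1$, and take $\nu$ from (7) with $\theta'=\theta$. Let $t$ agents report $\frac L2(x+1)^2$, let $t$ agents report $\frac L2(x-1)^2$, and let the rest report $\frac\nu2x^2$.

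Consider $m$ agents with $n_1$ members of the first group, $n_2$ members of the second, and total curvature $\Lambda$. Since $n_1+n_2\ge t$, $|n_1-n_2|\le t$ and $\Lambda\ge\mu m$, their minimum total cost is
$$\frac L2(n_1+n_2)-\frac{L^2(n_1-n_2)^2}{2\Lambda}\ \ge\ \frac{Lt}2(1-\theta).$$
Equality holds exactly when $(n_1,n_2)$ is $(t,0)$ or $(0,t)$. So the output is $-\theta$ or $\theta$, and by symmetry we may assume that it is $-\theta$.

If the first group is faulty, then $x^*=\theta$ and $f_S(-\theta)-f^*=2Lt\theta$. Each exclusion removes at most $\frac L2(1+\theta)^2$. The algorithm therefore needs $u\ge4\theta t/(1+\theta)^2$, which exceeds $\theta t$ by a factor approaching four as $\theta\to0$.

## 3 An Optimal Gradient-Filter

A gradient-filter receives $n$ vectors and estimates the sum of the non-faulty ones. Our filter is built from the following geometric lemma.

**Lemma 2.** *Let $s\ge1$ and $k\ge2s$ be integers, and let $e_1,\dots,e_k\in\mathbb R^d$ have norm at most $1$. There are weights $w_1,\dots,w_k\in[0,\frac12]$ with sum $s$ such that*
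$$\Big\|\sum_{i=1}^kw_ie_i-\sum_{i\in B}e_i\Big\|\le s\qquad\text{for every }B\subseteq\{1,\dots,k\}\text{ with }|B|=s.$$
*They can be found by solving a convex quadratic program with $O(k^2)$ variables and constraints.*

The proof is in Appendix A.

**Theorem 2.** *For any $g_1,\dots,g_n\in\mathbb R^d$, there is a vector $g$ such that*
$$\Big\|g-\sum_{i\in A}g_i\Big\|\le\operatorname{top}_t\big(\|g_i\|:i\in A\big)\qquad\text{for every }A\text{ with }|A|\ge n-t.\tag{9}$$
*It can be computed by sorting the norms and solving $t-1$ convex quadratic programs, each with $O(t^2)$ variables and constraints.*

*Proof.* Number the vectors so that the norms $r_i=\|g_i\|$ are non-increasing. Put $r_{n+1}=0$ and $\delta_k=r_k-r_{k+1}\ge0$. Write $g_i=r_ie_i$ with $\|e_i\|\le1$. Let $[k]=\{1,\dots,k\}$ and $e(B)=\sum_{i\in B}e_i$.

For a set $A$ with $|A|\ge n-t$, put $A_k=A\cap[k]$, so that $|A_k|\ge k-t$. Since $r_i=\sum_{k\ge i}\delta_k$, for every $j\le t$ we have
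$$\sum_{i\in A}g_i=\sum_{k=1}^n\delta_k\,e(A_k),\qquad \operatorname{top}_j(r_i:i\in A)=\sum_{k=1}^n\delta_k\min\{j,|A_k|\}.\tag{10}$$
It therefore suffices to find vectors $v_k$, independent of $A$, with
$$\|v_k-e(A_k)\|\le\min\{t,|A_k|\},\tag{11}$$
and to set $g=\sum_k\delta_kv_k$. There are three cases.

- *Case $k\le t$.* Take $v_k=0$. The error is at most $|A_k|\le t$.
- *Case $k\ge2t$.* Take $v_k=e([k])$. The error is at most $k-|A_k|\le t\le|A_k|$.
- *Case $t<k<2t$.* Let $s=k-t$, so that $k\ge2s$. Take $v_k=\sum_{i\le k}w_ie_i$, with the weights of Lemma 2. Any $B\subseteq A_k$ of size $s$ gives
$$\|v_k-e(A_k)\|\le s+|A_k\setminus B|=|A_k|.$$
Moreover, the coefficient of $e_i$ in $v_k-e(A_k)$ is $w_i$ or $w_i-1$. Since $w_i\le\frac12$, its absolute value is at most $1-w_i$. So the error is also at most $k-s=t$.

This proves (11). $\square$

The bound is tight. If $n-t$ vectors are zero and the other $t$ equal the same unit vector, then any bound proportional to the right side of (9) forces $g=0$. Equality then holds in (9) for every $A$.

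The filter must also use the directions of the vectors. Let $d=1$ and $t=2$, with $g_1,g_2,g_3\in\{-1,1\}$ and all other inputs zero. Suppose that $g=\sum_iw_ig_i$ with weights that depend only on the norms. Omitting agents 2 and 3 from $A$, and choosing the worst signs, gives $|1-w_1|+|w_2|+|w_3|\le1$. Together with the two symmetric inequalities, this forces $w_1=w_2=w_3=0$. Then (9) fails when $g_1=g_2=g_3$ and $A$ contains all three.

### 3.1 Prior work on gradient-filters

Filters that discard or clip the longest gradients appear in [8, 9], and later in [3, 6]. The usual robustness criteria bound the error by the variance [1, 4] or the second moment [6] of *all* the non-faulty vectors.

The closest work is by Gaucher, Dieuleveut and Hendrikx [6]. Besides a practical clipping rule, they analyze an "oracle" rule that clips at the $t$-th largest *non-faulty* norm. By the triangle inequality, that rule satisfies (9) for $A=S$, but it needs to know $S$. Theorem 2 obtains the same bound for all candidate sets simultaneously.

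## 4 Gradient-Descent Based Algorithms

In this section the server receives only gradients. It starts from any point $x^0$. In iteration $\ell$, it requests the gradients at $x^\ell$, filters the replies into a vector $g^\ell$, and sets
$$x^{\ell+1}=x^\ell-\eta g^\ell,\qquad\eta=\frac1{nL}.$$
The replies of a faulty agent need not be consistent with any function. We write $c=\eta\mu m$ and note that $1/(2\kappa)<c<1$.

### 4.1 Weak resilience in expectation

**Theorem 3.** *Suppose that Assumption 1 and condition (5) hold, with $u<t$. Let $g^\ell$ be computed by the filter of Theorem 2, and let $\hat x$ be drawn uniformly from $x^0,\dots,x^{K-1}$ after $K$ iterations. Then*
$$\mathbb E\big[f_S(\hat x)-M_u(\hat x)\big]\le\alpha\Big(f^*+\frac{2\kappa}K\big(f_S(x^0)-f^*\big)\Big).$$

*Proof.* The gradient of $f_S$ is $(1/\eta)$-Lipschitz. Using this, then (9) and (3), we get
$$\begin{aligned}f_S(x^{\ell+1})&\le f_S(x^\ell)-\eta\langle\nabla f_S(x^\ell),g^\ell\rangle+\tfrac\eta2\|g^\ell\|^2\\&=f_S(x^\ell)-\tfrac\eta2\Big(\|\nabla f_S(x^\ell)\|^2-\|g^\ell-\nabla f_S(x^\ell)\|^2\Big)\\&\le f_S(x^\ell)-c\,\big(W(x^\ell)-f^*\big).\end{aligned}$$
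Sum over $\ell<K$, use $f_S(x^K)\ge f^*$, and apply (4). $\square$

By the first remark after Theorem 1, condition (5) is also necessary for a guarantee of this form.

### 4.2 Linear convergence to a weak resilient point

When $\theta\le1/4$, a simpler filter gives a deterministic guarantee. Let $u=\lceil\theta t\rceil$, the least value that Theorem 1 allows. Then $1\le u\le\lceil t/4\rceil\le(t+1)/2$.

In the notation of the proof of Theorem 2, define
$$\mathrm{CGC}_j=\sum_{i=1}^n\min\{r_i,r_{j+1}\}\,e_i=\sum_{k>j}\delta_k\,e([k]).$$
This filter clips the $j$ longest vectors. For $j=t$, it is the comparative gradient clipping described in [9]. Put $\gamma_k=0$ for $k\le t$, $\gamma_k=1-t/k$ for $t<k<t+u$, and $\gamma_k=1$ for $k\ge t+u$. We use the convex combination
$$\Psi=\sum_{j=t}^{t+u-1}(\gamma_{j+1}-\gamma_j)\,\mathrm{CGC}_j=\sum_{k=1}^n\delta_k\gamma_k\,e([k]),$$
which can be computed in $O(n(d+\log n))$ operations.

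**Lemma 3.** *The filter $\Psi$ has the following properties.*

1. *If $|A|\ge n-t$, then $\|\Psi-\sum_{i\in A}g_i\|\le\frac tu\operatorname{top}_u(\|g_i\|:i\in A)$.*
2. *If every $g_i$ moves by at most $\varepsilon$, then $\sum_{i=1}^ng_i-\Psi$ moves by at most $2(t+u-1)\varepsilon$.*

*Proof.* **Part I:** Let $a_k=|A_k|$. By (10), it suffices to show that $\|\gamma_ke([k])-e(A_k)\|\le\min\{t,\ ta_k/u\}$ for every $k$.

If $k\le t$, the left side is at most $a_k$, and $a_k\le t$. If $k\ge t+u$, it is at most $t$, and $a_k\ge u$. For the remaining $k$, it is at most
$$(1-\gamma_k)a_k+\gamma_k(k-a_k)=(k-t)+\frac{2t-k}k\,a_k.$$
This is at most $t$ because $a_k\le k$. It is at most $2ta_k/k\le ta_k/u$ because $k-t\le a_k$ and $k\ge t+1\ge2u$.

**Part II:** Let $\sigma_r(y)$ be $y$ minus its projection onto the ball of radius $r$ about the origin. This is 1-Lipschitz in $y$ and in $r$, and
$$\sum_{i=1}^ng_i-\mathrm{CGC}_j=\sum_{i\le j}\sigma_{r_{j+1}}(g_i).$$
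Move the inputs linearly from their old values to their new ones over a unit time interval. The squared norms are quadratic in time, so the interval splits into finitely many pieces, on each of which one ordering of the norms is valid.

Over a piece of length $\lambda$, each input and $r_{j+1}$ change by at most $\lambda\varepsilon$. The displayed sum thus changes by at most $2j\lambda\varepsilon$. Add over the pieces, and take the convex combination over $j\le t+u-1$. $\square$

In iteration $\ell$, the server performs two steps.

- *Step 1:* It sets $g_i^\ell$ to the reply of agent $i$, projected onto the ball with center $g_i^{\ell-1}$ and radius $L\|x^\ell-x^{\ell-1}\|$. There is no projection when $\ell=0$.
- *Step 2:* It updates the estimate using $g^\ell=\Psi(g_1^\ell,\dots,g_n^\ell)$.

By induction, Step 1 never changes a non-faulty reply. The idea of limiting the change between consecutive gradients appears in [5, 12].

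**Theorem 4.** *Suppose that Assumption 1 holds and $\theta\le1/4$, and let $u=\lceil\kappa t^2/(n-t)\rceil$. In every execution, the iterates converge to a point $\hat x$ with $f_S(\hat x)-M_u(\hat x)\le f^*$. Moreover,*
$$\|x^\ell-\hat x\|\le16\kappa\Big(1-\frac1{16\kappa}\Big)^\ell\,\|x^1-x^0\|.$$

*Proof.* Let $D^\ell=\sum_{i=1}^ng_i^\ell-g^\ell$. The update can be written as
$$x^{\ell+1}=\big(x^\ell-\eta\nabla f_S(x^\ell)\big)-\eta\sum_{i\notin S}g_i^\ell+\eta D^\ell.$$
The map $x\mapsto x-\eta\nabla f_S(x)$ is $(1-c)$-Lipschitz, since $f_S$ is $\mu m$-strongly convex and $(1/\eta)$-smooth. Step 1 ensures that $\|g_i^{\ell+1}-g_i^\ell\|\le L\|x^{\ell+1}-x^\ell\|$ for every agent. Subtracting consecutive updates and using Part II of Lemma 3 gives
$$\|x^{\ell+2}-x^{\ell+1}\|\le\Big(1-c+\eta L\big(3t+2(u-1)\big)\Big)\|x^{\ell+1}-x^\ell\|.$$
Now $\eta Lt=c\theta$ and $u-1\le\theta t$. The factor in parentheses is therefore at most
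$$1-c\big(1-\theta(3+2\theta)\big)\le1-\frac c8\le1-\frac1{16\kappa}.$$
Summing the geometric series proves convergence at the stated rate. It also shows that $g^\ell\to0$.

Apply Part I of Lemma 3 with $A=S$ and let $\ell\to\infty$. This gives $\|\nabla f_S(\hat x)\|\le\frac tuR_u(\hat x)$. By (2) and (1),
$$f_S(\hat x)-f^*\le\frac{t^2}{2\mu m\,u^2}\cdot2Lu\,M_u(\hat x)=\frac{\theta t}u\,M_u(\hat x)\le M_u(\hat x).\qquad\square$$

Part I of Lemma 3 also bounds $\|x^1-x^0\|$ in terms of the non-faulty gradients alone. When $u=1$, the filter $\Psi$ is ordinary comparative gradient clipping. So for $t\ge4$, that filter combined with Step 1 achieves $(1,t)$-weak resilience whenever any algorithm can.

## 5 Summary of the Results

- **The threshold:** Under Assumption 1, the least $u$ for which $(u,t)$-weak resilience is achievable is $\min\{t,\lceil\kappa t^2/(n-t)\rceil\}$, in every dimension. For smaller $u$, the best factor is $(1-u/t)/(1-\theta)$ if $\theta<1$, and no finite factor is achievable if $\theta\ge1$.
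- **The filter:** The sum of the non-faulty vectors can be estimated to within the sum of the $t$ largest non-faulty norms, and this bound is tight.
- **Gradient-descent algorithms:** For every $\theta<1$, gradient descent attains the threshold in expectation, with an error that decays as $1/K$ after $K$ iterations. For $\theta\le1/4$, it converges linearly and deterministically to a point that attains the threshold. For $1/4<\theta<1$, our deterministic algorithm relies on a fixed-point theorem, and we do not know whether it can be made efficient.

## Appendix A: Proof of Lemma 2

Let $\mathcal W=\{w\in[0,\frac12]^k:\sum_iw_i=s\}$, which is non-empty because $k\ge2s$. Let $\mathcal Y$ be the polytope of symmetric $k\times k$ matrices $Y$ that satisfy, with $p_i=Y_{ii}$ and for all $i,j$,
$$\max\{0,\,p_i+p_j-1\}\le Y_{ij}\le\min\{p_i,p_j\},\tag{12}$$
$$\sum_jY_{ij}=sp_i,\qquad\sum_ip_i=s.\tag{13}$$
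Taking $i=j$ in (12) gives $0\le p_i\le1$. For each set $B$ of size $s$, the matrix $\mathbf 1_B\mathbf 1_B^{\top}$ lies in $\mathcal Y$.

For $w\in\mathbb R^k$ and $Y\in\mathcal Y$, define
$$Q(w,Y)=\sum_{i,j}\big(Y_{ij}-p_iw_j-w_ip_j+w_iw_j\big)\langle e_i,e_j\rangle.$$
Expanding the squares gives
$$Q(w,\mathbf 1_B\mathbf 1_B^{\top})=\Big\|\sum_iw_ie_i-\sum_{i\in B}e_i\Big\|^2$$
and
$$Q(w,Y)=Q(p,Y)+\Big\|\sum_i(w_i-p_i)e_i\Big\|^2.\tag{14}$$
It suffices to prove that $\min_{w\in\mathcal W}\max_{Y\in\mathcal Y}Q(w,Y)\le s^2$. Both sets are compact and convex, and $Q$ is continuous, convex in $w$ and affine in $Y$. By the minimax theorem [13], the minimum and maximum may be exchanged. We therefore fix $Y$ and find $w\in\mathcal W$ with $Q(w,Y)\le s^2$. Put
$$H=\{i:p_i>\tfrac12\},\qquad h=|H|,\qquad\Delta=\sum_{i\in H}(2p_i-1).$$
Since $2p_i-1\le p_i$, we have $0\le\Delta\le s$.

**Part I: choosing $w$.** Start from $p$ and lower each coordinate in $H$ to $\frac12$. This removes total weight $\Delta/2$. The other coordinates can absorb that weight without exceeding $\frac12$, because
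$$\sum_{i\notin H}\big(\tfrac12-p_i\big)=\frac k2-s+\frac\Delta2\ge\frac\Delta2.$$
We obtain $w\in\mathcal W$ with $\sum_i|w_i-p_i|=\Delta$. By (14),
$$Q(w,Y)\le Q(p,Y)+\Delta^2.\tag{15}$$

**Part II: $Q(p,Y)\le s^2-\Delta^2$.** Let $\beta=\Delta/s\in[0,1]$ and $b=\beta\mathbf 1_H$. By (14), $Q(p,Y)\le Q(b,Y)$.

Define a linear functional $\mathsf E$ on polynomials of degree at most two in $z_1,\dots,z_k$ by
$$\mathsf E[1]=1,\qquad\mathsf E[z_i]=p_i,\qquad\mathsf E[z_iz_j]=Y_{ij}.$$
Fix a pair $i,j$. By (12), the numbers $Y_{ij}$, $p_i-Y_{ij}$, $p_j-Y_{ij}$ and $1-p_i-p_j+Y_{ij}$ form a probability distribution on $\{0,1\}^2$. On polynomials in $z_i,z_j$ alone, $\mathsf E$ is the expectation under this distribution.

For $z_i\in\{0,1\}$, we have $|z_i-b_i|=z_i-b_i(2z_i-1)$. Call the right side $y_i$. The coefficient of $\langle e_i,e_j\rangle$ in $Q(b,Y)$ is $\mathsf E[(z_i-b_i)(z_j-b_j)]$, whose absolute value is thus at most $\mathsf E[y_iy_j]$. Since $|\langle e_i,e_j\rangle|\le1$, summing over $i,j$ gives
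$$Q(b,Y)\le\mathsf E\big[(N-\beta Z)^2\big],\qquad\text{where }N=\sum_iz_i,\quad Z=\sum_{i\in H}(2z_i-1).$$
By (13), $\mathsf E[N^2]=s^2$ and $\mathsf E[NZ]=s\,\mathsf E[Z]=s\Delta$.

To bound $\mathsf E[Z^2]$, note that (12) and (13) give $\sum_{j\in H}Y_{ij}\le\min\{h,s\}\,p_i$, and that $\sum_{i\in H}p_i\ge h/2$. Hence
$$\mathsf E[Z^2]=4\sum_{i,j\in H}Y_{ij}-4h\sum_{i\in H}p_i+h^2\le h^2-2h\max\{0,h-s\}.$$
The right side equals $h^2$ if $h\le s$, and $h(2s-h)$ otherwise. In both cases it is at most $s^2$. Therefore
$$Q(p,Y)\le s^2-2\beta s\Delta+\beta^2s^2=s^2-\Delta^2.$$
Together with (15), this gives $Q(w,Y)\le s^2$.

**Part III: computing $w$.** The function $Q(w,Y)$ equals $\|\sum_iw_ie_i\|^2$ plus a linear function of $Y$ whose coefficients are affine in $w$. Maximizing over $\mathcal Y$ is thus a linear program with $O(k^2)$ variables and constraints. Replacing this program by its dual turns $\min_{\mathcal W}\max_{\mathcal Y}Q$ into a single convex quadratic program of the stated size. $\square$
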